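# A short proof of the oracle inequality for the density of the regression noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plancade bounded the integrated quadratic risk of a model selection estimator of the error density in homoscedastic regression. This Note proves that bound from first principles. Talagrand's inequality and the model selection theorems of Baraud and Massart are replaced by one elementary bound on a stopped random walk.

**Résumé**

**Une preuve courte de l'inégalité d'oracle pour la densité du bruit de régression.** Nous donnons une démonstration élémentaire et complète de la majoration du risque intégré obtenue par Plancade.

## Version française abrégée

L'estimateur de [12] enchaîne deux sélections de modèle, l'une pour la fonction de régression, l'autre pour la densité des résidus. Nous les traitons par une même inégalité (Proposition 4.2), obtenue en arrêtant une marche aléatoire à sa sortie d'une boule. De plus, l'erreur de régression n'intervient qu'à travers une perte bornée. On peut donc écarter tout événement de probabilité $O(1/n)$ sans y étudier l'estimateur des moindres carrés.

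## 1. Introduction

Let
$$Y_i=b(X_i)+\epsilon_i,\qquad 1\le |i|\le n,\tag{1}$$
where $(X_i)$ and $(\epsilon_i)$ are independent i.i.d. sequences. The design has density $f_X$. The errors have mean zero, variance $\sigma^2$ and density $f$. To estimate $f$, Plancade [12] fits $b$ on one half of the sample and applies a penalized projection estimator to the residuals of the other half. Her main theorem bounds the risk by the sum of the oracle risks for $b$ and for $f$.

An adaptive estimator of $f$ had been given by Efromovich [6], and later papers study the pointwise risk [13] and kernel estimators [14]. The only proof of Plancade's theorem that we know is the original one. It takes the density step from a theorem of Massart [10]. For the regression step it combines Talagrand's inequality with Baraud's results on random design [2] and unknown variance [1]. Density selection can also be analysed through concentration of $U$-statistics [9], which is again a substantial tool.

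The proof below uses none of these results. It rests on three simplifications.

* Polynomial collections of models need only a weak tail bound, provided its leading term is exact. Stopping a random walk gives such a bound in a few lines (Lemma 4.1). The same bound controls the empirical Gram matrix.
* Adding one coordinate to each model lets us treat its quadratic and linear fluctuations together. One inequality (Proposition 4.2) then serves both selection steps, for nested or non-nested models.
* The regression estimator $b^*$ matters only through the bounded loss $1\wedge\|b-b^*\|_{f_X}^2$. Exceptional events cost only their probability, so no moment of $b^*$ has to be estimated on them.

Several ingredients are borrowed. Conditioning on the first sample and writing the residual density as a convolution come from [12]. Absorbing an empirical process in the penalty is the method of Barron, Birgé and Massart [3]. The events on which the empirical norm and the variance estimate are large enough come from [1,2]. The proof of Lemma 4.1 applies the classical exponential martingale argument (see Freedman [7]) to a squared norm. We claim no novelty for the inequality itself: sharper ones follow from Talagrand's inequality [5], and [11,8] give martingale bounds for norms.

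The statement printed in [12] needs a few corrections, without which it is false. We list them after Theorem 5.1 and give counterexamples at the end of Section 5.

## 2. Notations and estimators

For a weight $w\ge0$, put $\|t\|_w^2=\int t^2w$ and $d_w(s,m)=\inf_{t\in m}\|s-t\|_w$. The index is dropped when $w=1$. Euclidean norms, including the Frobenius norm of a matrix, are written $|\cdot|$. A model $m$ is a linear space of functions of dimension $D_m\ge1$. Let $n\ge2$ and $Z^-=(X_i,Y_i)_{i<0}$. We write $\|t\|_n^2=n^{-1}\sum_{i<0}t(X_i)^2$, with scalar product $\langle\cdot,\cdot\rangle_n$.

The procedure of [12] uses two collections of models, $\mathcal M_n$ and $\Sigma_n$. The models of $\mathcal M_n$ lie in a space $S_n$, which lies in a space $V_n$ of dimension $[n/2]$. Set
$$\gamma_n(t)=\frac1n\sum_{i<0}\big(Y_i-t(X_i)\big)^2,\qquad \hat\sigma_n^2=\frac{n}{n-[n/2]}\inf_{t\in V_n}\gamma_n(t),\qquad \mathrm{pen}_1(m)=\delta\hat\sigma_n^2\frac{D_m}{n}.$$
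Let $(\hat m,\hat b)$ minimize $\gamma_n(t)+\mathrm{pen}_1(m)$ over $m\in\mathcal M_n$ and $t\in m$. Put $b^*=\hat b\,1_{\{\|\hat b\|\le k_n\}}$, where $k_n=2\exp(\ln^2n)$.

The residuals are $\hat\epsilon_i=Y_i-b^*(X_i)$ for $1\le i\le n$. With $K'$ as in Section 3, set
$$\nu_n(t)=\|t\|^2-\frac2n\sum_{i=1}^nt(\hat\epsilon_i),\qquad \mathrm{pen}_2(m)=\beta K'^2\frac{D_m}{n}.$$
The estimator $f^*$ is defined by letting $(\tilde m,f^*)$ minimize $\nu_n(t)+\mathrm{pen}_2(m)$ over $m\in\Sigma_n$ and $t\in m$.

## 3. Assumptions

Fix $\Gamma,R\ge0$. A collection is *polynomial* if it has at most $\Gamma D^R$ models of each dimension $D$.

* $H_{\rm frame}$: The density $f_X$ is supported by $[0,1]$, where $0<m_0\le f_X\le m_1$, and $b\in L^2([0,1])$. The density $f$ vanishes outside $[-1,1]$ and is $L$-Lipschitz on $\mathbb R$.
* $H_{\rm mod}$: Both collections are polynomial. The space $S_n\subset L^\infty([0,1])$ has dimension $N_n\le\sqrt n/\ln^2n$. The models of $\Sigma_n$ lie in $L^\infty([-1,1])$ and have dimension at most $n$. Moreover,
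$$\|t\|_\infty\le K\sqrt{N_n}\,\|t\|\quad(t\in S_n),\qquad \|t\|_\infty\le K'\sqrt{D_m}\,\|t\|\quad(t\in m\in\Sigma_n).$$

The condition on $N_n$ is slightly weaker than in [12], which has an extra factor $n^{-d}$ with $d>0$.

We use the following standard fact. If $(\varphi_j)$ is an orthonormal basis of a model $m$ for $\|\cdot\|_w$, then
$$\|t\|_\infty\le B\|t\|_w\ \text{ on } m\quad\Longrightarrow\quad \sum_j\varphi_j^2\le B^2\ \text{ a.e.}\tag{2}$$
To see this, take the supremum of $\sum_jc_j\varphi_j(x)$ over a countable dense set of unit vectors $c$.

## 4. Tools

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a Euclidean space. Suppose that $|\xi_1|\le A$ and $n\mathbb E\langle c,\xi_1\rangle^2\le A^2|c|^2$ for all $c$. Put $H_k=\xi_1+\dots+\xi_k$ and $v^2=n\mathbb E|\xi_1|^2$. Then, for $x>0$,*
$$P(|H_n|>x)\le\exp\Big(1-\frac{x-v}{3A}\Big).$$

**Proof of Lemma 4.1.** We may assume $x\ge v+3A$, since the bound is trivial otherwise. Let $\tau$ be the first $k$ with $|H_k|>x$, or $n$ if there is none. Then
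$$\frac{|H_\tau|^2}{3Ax}=\sum_{k=1}^n\Delta_k,\qquad \Delta_k=1_{\{\tau\ge k\}}\frac{2\langle H_{k-1},\xi_k\rangle+|\xi_k|^2}{3Ax}.$$
The event $\{\tau\ge k\}$ depends only on $\xi_1,\dots,\xi_{k-1}$, and $|H_{k-1}|\le x$ on it. Writing $\mathbb E_{k-1}$ for the expectation given these vectors, we get
$$|\Delta_k|\le1,\qquad \mathbb E_{k-1}\Delta_k\le\frac{v^2}{3Axn}\le\frac{v}{3An},\qquad \big(\mathbb E_{k-1}\Delta_k^2\big)^{1/2}\le\frac{2Ax+Av}{3Ax\sqrt n}\le\frac1{\sqrt n}.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\mathbb E_{k-1}e^{\Delta_k}\le\exp\big(\frac1n+\frac{v}{3An}\big)$. Hence
$$\mathbb E\exp\Big(\frac{|H_\tau|^2}{3Ax}\Big)\le\exp\Big(1+\frac v{3A}\Big).$$
As $|H_n|>x$ implies $|H_\tau|>x$, Markov's inequality gives the result. □

Now let $(U_i,e_i)_{1\le i\le n}$ be independent copies of a pair $(U,e)$, where $U$ has a density and $|e|\le1$. Put
$$\Lambda_n(t)=\frac1n\sum_{i=1}^n\big(e_it(U_i)-\mathbb E[e\,t(U)]\big).$$

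**Proposition 4.2.** *Let $\mathcal C$ be a polynomial collection of models in $L^2(w)$, let $s\in L^2(w)$, and let $a,\kappa>0$. Suppose that:*

(i) *$\mathbb E\,t(U)^2\le a^2\|t\|_w^2$ for all $t\in L^2(w)$;*

(ii) *$\|t\|_\infty\le a\sqrt n\|t\|_w$ and $\|t-s\|_\infty\le a\big(\sqrt n\|t-s\|_w+\sqrt{D_m}\big)$ for $t\in m\in\mathcal C$;*

(iii) *each $m\in\mathcal C$ has an orthonormal basis with $\sum_{j=1}^{D_m}\mathbb E[e^2\varphi_j(U)^2]\le\kappa D_m$.*

*If $0<\theta<1$ and $\theta\lambda>\kappa$, then*
$$W=\sup_{m\in\mathcal C,\ t\in m}\Big[2\Lambda_n(t-s)-\theta\|t-s\|_w^2-\lambda\frac{D_m}n\Big]_+$$
*satisfies $\mathbb EW\le C/n$, where $C$ depends only on $(a,\kappa,\lambda,\theta,\Gamma,R)$.*

**Proof of Proposition 4.2.** Put $\eta=(\theta\lambda-\kappa)/2$. Fix $m$, of dimension $D$, and let $s_m$ be the orthogonal projection of $s$ on $m$. Add to the basis in (iii) the function
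$$\varphi_0=\frac{s_m-s}{\rho},\qquad\text{where }\ \rho^2=\|s_m-s\|_w^2+\eta\frac Dn .$$
Then $\varphi_0,\dots,\varphi_D$ are orthogonal and have norm at most one. Let $\zeta_m=\sqrt n\,(\Lambda_n(\varphi_j))_{0\le j\le D}$.

For $t\in m$ we can write $t-s=\sum_{j=0}^Dc_j\varphi_j$ with $c_0=\rho$, and then $|c|^2=\|t-s\|_w^2+\eta D/n$. Therefore
$$2\Lambda_n(t-s)=\frac{2\langle c,\zeta_m\rangle}{\sqrt n}\le\theta\|t-s\|_w^2+\theta\eta\frac Dn+\frac{|\zeta_m|^2}{\theta n}.$$
Since $\theta\lambda-\theta^2\eta\ge\kappa+\eta$, this gives
$$\theta nW\le\sum_{m\in\mathcal C}\big[|\zeta_m|^2-(\kappa+\eta)D_m\big]_+.\tag{3}$$

By (ii) and (2), $\sum_{j\ge1}\varphi_j^2\le a^2n$ and $\|\varphi_0\|_\infty\le a\sqrt n(1+\eta^{-1/2})$. So $\zeta_m$ is a sum of $n$ i.i.d. centered vectors $\xi_i$ of norm at most $A=2a(2+\eta^{-1/2})$. By (i), $n\mathbb E\langle c,\xi_1\rangle^2\le a^2|c|^2$ for all $c$. By (i) and (iii), $v^2\le\kappa D+a^2$, so $v\le\sqrt{\kappa D}+A$. For $y\ge(\kappa+\eta)D$, Lemma 4.1 thus yields
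$$P(|\zeta_m|^2>y)\le \exp\big(\tfrac43-\mu\sqrt y\big),\qquad \mu=\frac{1-\sqrt{\kappa/(\kappa+\eta)}}{3A}>0.$$
At most $\Gamma z^{R+1}$ models have dimension at most $z$. Integrating the tails in (3), we obtain
$$\theta n\,\mathbb EW\le\Gamma\int_0^\infty\Big(\frac y{\kappa+\eta}\Big)^{R+1}\exp\big(\tfrac43-\mu\sqrt y\big)\,\mathrm dy<\infty.\qquad\square$$

## 5. Main results

**Theorem 5.1.** *Under $H_{\rm frame}$ and $H_{\rm mod}$, for all $\delta>1$ and $\beta>1$,*
$$\mathbb E\|f^*-f\|^2\le C\inf_{m\in\mathcal M_n}\Big[d_{f_X}^2(b,m)+\sigma^2\frac{D_m}n\Big]+C'\inf_{m\in\Sigma_n}\Big[d^2(f,m)+\frac{D_m}n\Big]+\frac{C''}n.\tag{4}$$
*Here $C$ depends only on $(\beta,\delta,L)$, $C'$ only on $(\beta,K')$, and $C''$ only on $(\beta,\delta,L,K,K',\Gamma,R,m_0,\sigma,\|b\|_{f_X})$.*

**Remark 1.** Since $\|t\|_{f_X}^2\le m_1\|t\|^2$, we may measure the loss in $\|\cdot\|_{f_X}$, or replace $d_{f_X}$ by $d$, each at the cost of a factor $m_1$. This gives the two forms of the inequality in [12], and so the rates over Besov balls deduced there.

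We have made the following corrections to the printed statement.

* It has $\delta>0$, $\beta>0$ and $\hat\sigma_n$. Its proof invokes Theorems 4.1 and 4.2 of [12], which have $\delta>1$, $\beta>1$ and $\hat\sigma_n^2$, as here.
* Its second penalty has $K'$ in place of $K'^2$. Theorem 5.1 covers every penalty $\lambda D_m/n$ with $\lambda>K'^2$, and this threshold cannot be lowered.
* It takes $f$ Lipschitz on $[-1,1]$. Its proof, like ours, uses the Lipschitz bound across $\pm1$.
* Its list of parameters for $C''$ is incomplete. In particular it omits those of the regression step.

**Proof of Theorem 5.1.** The constants $C_i$ below depend only on the parameters listed for $C''$.

*Step 1: the law of the residuals.* We have $f(y)\le L(1-|y|)_+$, so $f\le L$ and, by integration, $L\ge1$. Given $Z^-$, the residuals are i.i.d. with density
$$g(y)=\int f\big(y-(b-b^*)(x)\big)f_X(x)\,\mathrm dx\le L.$$
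For each real $u$, the function $f(\cdot-u)-f$ is bounded by $L(1\wedge|u|)$ and vanishes off a set of measure $4$. By Jensen's inequality,
$$\|g-f\|^2\le4L^2\int\big(1\wedge(b-b^*)^2\big)f_X\le4L^2\big(1\wedge\|b-b^*\|_{f_X}^2\big).\tag{5}$$

*Step 2: selection of the density.* Given $Z^-$, apply Proposition 4.2 to $\Sigma_n$ with
$$(U,e)=(\hat\epsilon_1,1),\quad w=1,\quad s=g,\quad \kappa=K'^2,\quad\lambda=\beta K'^2,\quad\theta=\frac{1+\beta}{2\beta}.$$
Condition (iii) follows from (2). Conditions (i) and (ii) hold with $a=(K'+1)L$, because $g\le L$, $\|g\|\le\sqrt L$, $D_m\le n$, and
$$\|t-g\|_\infty\le K'\sqrt{D_m}\big(\|t-g\|+\sqrt L\big)+L\qquad(t\in m).$$
Up to a term that does not depend on $t$, the contrast $\nu_n(t)$ equals $\|t-g\|^2-2\Lambda_n(t-g)$. For fixed $t\in m\in\Sigma_n$, the definitions of $f^*$ and $W$ therefore give
$$(1-\theta)\|f^*-g\|^2\le\|t-g\|^2-2\Lambda_n(t-g)+\mathrm{pen}_2(m)+W.$$
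The term $\Lambda_n(t-g)$ is conditionally centered. Take for $t$ the projection of $f$ on $m$, and use the triangle inequality on both sides:
$$\mathbb E\|f^*-f\|^2\le\frac{12\beta}{\beta-1}\Big(\mathbb E\|g-f\|^2+d^2(f,m)+\beta K'^2\frac{D_m}n+\frac{C_1}n\Big).\tag{6}$$

*Step 3: an event of high probability.* From now on only $Z^-$ is involved. Put $\alpha=\delta^{-1/5}<1$ and
$$\Omega=\big\{\|t\|_n^2\ge\alpha\|t\|_{f_X}^2\text{ for all }t\in S_n\big\}\cap\big\{\hat\sigma_n^2\ge\alpha\sigma^2\big\}.$$
We show that $P(\Omega^c)\le C_2/n$. It suffices to do so for large $n$.

Let the column $\varphi$ list an orthonormal basis of $S_n$ in $L^2(f_X)$, and let $G=n^{-1}\sum_{i<0}\varphi(X_i)\varphi(X_i)^{\mathsf T}$. The first condition in $\Omega$ holds if $|G-I|\le1-\alpha$. By (2), $|\varphi\varphi^{\mathsf T}|=|\varphi|^2\le K^2N_n/m_0$. So $G-I$ is a sum of $n$ i.i.d. centered matrices of norm at most $A/\sqrt n$, where $A=2K^2/(m_0\ln^2n)$. Lemma 4.1 applies with $v\le A$ and gives
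$$P(|G-I|>1-\alpha)\le\exp\Big(\frac43-\frac{(1-\alpha)m_0\ln^2n}{6K^2}\Big)=O(1/n).$$

For the second condition, let $X,Y,\epsilon$ be the vectors indexed by $i<0$. If $Q$ is an orthogonal projection of $\mathbb R^n$ depending only on $X$, then, since $|\epsilon_i|\le1$,
$$\mathbb E\big[|Q\epsilon|^2\,\big|\,X\big]=\sigma^2\operatorname{tr}Q,\qquad \operatorname{Var}\big(|Q\epsilon|^2\,\big|\,X\big)=\operatorname{Var}(\epsilon_1^2)\sum_iQ_{ii}^2+2\sigma^4\sum_{i\ne j}Q_{ij}^2\le2\operatorname{tr}Q.\tag{7}$$
Let $Q$ project on the orthogonal complement of $\{(t(X_i))_{i<0}:t\in V_n+\mathbb Rb\}$, and put $q=n-[n/2]$. Then $\operatorname{tr}Q\ge q-1$ and $q\hat\sigma_n^2\ge|QY|^2=|Q\epsilon|^2$. Once $(1-\alpha)q>1$, Chebyshev's inequality gives
$$P(\hat\sigma_n^2<\alpha\sigma^2)\le\frac{2n}{\sigma^4\big((1-\alpha)q-1\big)^2}=O(1/n).$$

*Step 4: selection of the regression function.* Fix $m\in\mathcal M_n$. Let $s$ be the projection of $b$ on $m$ in $L^2(f_X)$, and put
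$$h=\hat b-s,\qquad r_m=\|b-s\|_{f_X}^2+\sigma^2\frac{D_m}n.$$
Apply Proposition 4.2 to $\mathcal M_n$, this $s$ and the pairs $(X_i,\epsilon_i)_{i<0}$, with
$$w=f_X,\quad\kappa=\sigma^2,\quad\lambda=\alpha\delta\sigma^2,\quad\theta=\alpha^3.$$
Here $\theta\lambda=\sigma^2/\alpha>\kappa$, and (iii) is an equality. Conditions (i) and (ii) hold with $a=\max(1,K/\sqrt{m_0})$, because $s$ and all the models lie in $S_n$.

Expanding the square, we have
$$\gamma_n(\hat b)-\gamma_n(s)=\|h\|_n^2-2\langle h,b-s\rangle_n-2\Lambda_n(h)\ge\alpha\|h\|_n^2-\frac{\|b-s\|_n^2}{1-\alpha}-2\Lambda_n(h).$$
The left side is at most $\mathrm{pen}_1(m)-\mathrm{pen}_1(\hat m)$. On $\Omega$ we also have $\|h\|_n^2\ge\alpha\|h\|_{f_X}^2$ and $2\Lambda_n(h)\le\alpha^3\|h\|_{f_X}^2+\mathrm{pen}_1(\hat m)+W$. Hence
$$(\alpha^2-\alpha^3)\|h\|_{f_X}^21_\Omega\le\frac{\|b-s\|_n^2}{1-\alpha}+\mathrm{pen}_1(m)+W.$$
Now $\hat\sigma_n^2\le2\gamma_n(s)$ and $\mathbb E\gamma_n(s)=\sigma^2+\|b-s\|_{f_X}^2$, so $\mathbb E\,\mathrm{pen}_1(m)\le2\delta r_m$. Taking expectations, we get
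$$\mathbb E\big[1\wedge\|b-\hat b\|_{f_X}^2\big]\le2r_m+2\mathbb E\big[\|h\|_{f_X}^21_\Omega\big]+P(\Omega^c)\le c(\delta)\,r_m+\frac{C_3}n,\tag{8}$$
where $c(\delta)$ depends only on $\delta$.

Finally, suppose $\sqrt{m_0}\,k_n\ge1+\|b\|_{f_X}$. Then $b^*\neq\hat b$ forces $\|b-\hat b\|_{f_X}\ge1$, so (8) also holds with $b^*$ in place of $\hat b$. The finitely many other values of $n$ are covered by enlarging $C_3$. Inserting this bound in (5), and (5) in (6), proves (4). □

**Remark 2.** The following examples justify the corrections in Remark 1. They play no part in the proof. Unless stated otherwise, $X_1$ is uniform, $b=0$, and the only model of $\mathcal M_n$ is the space of constants. The first two are instances of the minimal penalty phenomenon of Birgé and Massart [4]; for (a), compare [9, Section 4.3].

(a) *A penalty $\lambda D_m/n$ with $0<\lambda<K'^2$.* Let $f$ be triangular on a centered interval $J\subset[-1,1]$ of length $K'^{-2}$. Let $\Sigma_n$ consist of the regular histograms on $J$ with at most $n$ cells. The minimizer $\hat f_m$ of $\nu_n$ on $m$ has contrast $-\|\hat f_m\|^2$. So $\|f^*\|^2\ge\|\hat f_m\|^2-\lambda$ for the model $m$ with $n$ cells. If $g_m$ is the projection of $g$ on this model, then
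$$\mathbb E\|\hat f_m\|^2=(1-1/n)\,\mathbb E\|g_m\|^2+K'^2P(\hat\epsilon_1\in J)\longrightarrow\|f\|^2+K'^2 .$$
Thus the risk does not tend to zero, although both infima in (4) do.

(b) *A constant $\delta<1$.* Add to $\mathcal M_n$ the space $S_n$ of regular histograms with $N=[n^{1/4}]$ cells, with the fit set to zero on empty cells. Let $V_n$ be spanned by $S_n$ and the polynomials of degree at most $[n/2]-N$. Choose $\omega\in2\pi\mathbb N$ with $\omega\sim\sqrt{n/N}$, and put
$$\psi(y)=\cos(\omega y)1_{\{|y|\le1\}},\qquad f(y)=(1-|y|)_+\big(1+\psi(y)/\omega\big),\qquad \Sigma_n=\{\operatorname{span}(f,\psi)\}.$$
Then $L\le3$, $K'$ stays bounded, $\sigma^2\to1/6$ and $\langle f,\psi\rangle=1/(2\omega)$.

By (7), $\hat\sigma_n^2\to1/6$ in probability, and passing from the constants to $S_n$ lowers $\gamma_n$ by $(1/6+o_P(1))N/n$. So $S_n$ is selected with probability tending to one, and $\omega b^*(X_1)$ is asymptotically $\mathcal N(0,1/6)$. Also $P(|\hat\epsilon_1|>1)\le L\,\mathbb E\,b^*(X_1)^2=O(\omega^{-2})$. Therefore
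$$\mathbb E\langle f^*,\psi\rangle=\mathbb E\psi(\hat\epsilon_1)=\frac{\mathbb E\cos(\omega b^*(X_1))}{2\omega}+O(\omega^{-2})\sim\frac{e^{-1/12}}{2\omega}.$$
As $\|\psi\|=1$, the risk is at least of order $\omega^{-2}\sim n^{-3/4}$, while both infima are $O(1/n)$.

(c) *Jumps at $\pm1$.* Let $f$ be uniform on $[-1,1]$. Let $\Sigma_n$ consist of the regular histograms on $[-1,1]$ with $1$ and with $D=[\sqrt n]$ cells, so that $K'^2=1/2$. Fix an integer $j>\beta$. With probability bounded away from zero, $b^*\le-2j/D$, and then the first $j$ cells contain no residual. On this event the larger model lowers the contrast by at least $(j+o_P(1))/(2D)$, while its penalty is at most $\beta/(2D)$. When it is selected, the loss is at least $j/(2D)$. So the risk is at least of order $n^{-1/2}$, while both infima are $O(1/n)$.

(d) *Dependence of $C''$ on $b$.* If $b\equiv k_n+3$ and $\Sigma_n=\{\mathbb Rf\}$, then $b^*=0$ and $f^*=0$, while both infima are $O(1/n)$.

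## References

[1] Y. Baraud, Model selection for regression on a fixed design, Probab. Theory Related Fields 117 (2000) 467–493.

[2] Y. Baraud, Model selection for regression on a random design, ESAIM Probab. Statist. 6 (2002) 127–146.

[3] A. Barron, L. Birgé, P. Massart, Risk bounds for model selection via penalization, Probab. Theory Related Fields 113 (1999) 301–413.

[4] L. Birgé, P. Massart, Minimal penalties for Gaussian model selection, Probab. Theory Related Fields 138 (2007) 33–73.

[5] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Acad. Sci. Paris, Ser. I 334 (2002) 495–500.

[6] S. Efromovich, Estimation of the density of regression errors, Ann. Statist. 33 (2005) 2194–2227.

[7] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

[8] D. Janz, Self-normalised Bennett inequalities for Hilbert-valued martingales, arXiv:2608.15874, 2026.

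[9] M. Lerasle, N. Magalhães, P. Reynaud-Bouret, Optimal kernel selection for density estimation, arXiv:1511.02112, 2015.

[10] P. Massart, Concentration Inequalities and Model Selection, Lecture Notes in Mathematics, vol. 1896, Springer, Berlin, 2007.

[11] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[12] S. Plancade, Nonparametric estimation of the density of the regression noise, C. R. Acad. Sci. Paris, Ser. I 346 (2008) 461–466.

[13] S. Plancade, Estimation of the density of regression errors by pointwise model selection, Math. Methods Statist. 18 (4) (2009).

[14] R. Samb, Nonparametric estimation of the density of regression errors, C. R. Acad. Sci. Paris, Ser. I 349 (2011) 1281–1285.
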